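# On the need for a stopping rule in the risk hull method with noisy eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study projection estimators in a Gaussian inverse problem where the image of the signal $\theta$ is observed at noise level $\varepsilon$ and the singular values at noise level $\sigma$. The usual procedures discard small observed singular values before choosing a bandwidth. We ask whether risk hull minimization (RHM) can do without this step. For a penalty parameter $\alpha>0$, with the signal, the spectrum and the ratio $\sigma/\varepsilon$ fixed, the quadratic risk of RHM without a stopping rule tends to $0$ as $\varepsilon\to0$ if $\sigma^2\|\theta\|_\infty^2/\varepsilon^2<1+2\alpha$, and to infinity otherwise. Strictly above this threshold we compute its exponential growth rate. Below it, and for bounded $\sigma\|\theta\|/\varepsilon$, we prove a non-asymptotic oracle inequality with leading constant arbitrarily close to one, for every bounded spectrum. For $-1\le\alpha\le0$ the risk is always infinite. Finally, for a compact operator, $\alpha>0$ and fixed $\sigma/\varepsilon$, stopping at a level $\tau\le\sigma$ gives consistency for all signals if and only if $\sigma^2\log(1/\tau)\to0$.

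*Keywords:* Oracle inequality; Projection estimation; Risk hull; Noisy operator; Phase transition

## 1. Introduction

Let $A$ be an injective compact operator between separable Hilbert spaces. A function $f$ is to be estimated from
$$Y=Af+\varepsilon\xi, \tag{1.1}$$
where $\xi$ is a Gaussian white noise. A projection estimator inverts $A$ on its first $N$ singular vectors, and the difficulty is to choose $N$ from the data.

Unbiased risk estimation (URE) is the classical choice, but it is unstable in ill-posed problems. Cavalier and Golubev (2006) introduced risk hull minimization (RHM), which adds a penalty covering the fluctuations of the loss. They treated polynomially decaying singular values. Golubev (2010) obtained oracle inequalities for arbitrary spectra, with a related penalty based on the Chernoff bound.

These results require a known operator. Noisy operators were studied by Efromovich and Koltchinskii (2001) and Hoffmann and Reiß (2008). When only the singular values are noisy, Cavalier and Hengartner (2005) analysed URE and Marteau (2009) analysed RHM. See also Johannes and Schwarz (2013) and Rochet (2013).

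The last four papers share a precaution. An observed singular value $x_k$ is Gaussian, so $1/x_k$ has no second moment, and small values of $|x_k|$ are excluded at the outset. However, the risk hull penalty has a feature that the URE penalty lacks. As $x_k\to0$ it grows like $x_k^{-2}\log x_k^{-2}$, slightly faster than the term it penalizes. This suggests a question which, to our knowledge, has not been considered: *can the hull serve as its own stopping rule?*

We show that it can, exactly up to an explicit amplitude of the signal. We also determine how weak a stopping rule may be if it is to work for all amplitudes.

Section 2 describes the procedure and the earlier results. The theorems are stated and discussed in Section 3. Section 4 contains the lemmas and Section 5 the proofs of the theorems.

## 2. The risk hull method

### 2.1. Statement of the problem

In the singular bases of $A$, the data are
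$$y_k=b_k\theta_k+\varepsilon\xi_k,\qquad x_k=b_k+\sigma\zeta_k,\qquad k\ge1. \tag{2.1}$$
Here $\theta\in\ell^2$, the levels $\varepsilon,\sigma>0$ are known, and the $\xi_k,\zeta_k$ are independent standard Gaussian variables. Unless stated otherwise, we only assume that $(b_k)$ is positive and bounded.

If $b$ is known, the projection estimator with bandwidth $N\ge0$ has risk
$$R(\theta,N)=\sum_{k>N}\theta_k^2+\varepsilon^2\sum_{k\le N}b_k^{-2}.$$

### 2.2. The hull and the stopping rule

For a finite vector $w$ of positive weights, let $\eta=\sum_k w_k(\xi_k^2-1)$ and
$$U(w)=\inf\{t>0:\ \mathbb E\,\eta\mathbf 1_{\{\eta\ge t\}}\le1\}.$$
The penalties of Marteau (2009) are
$$U_0(N)=\varepsilon^2U(b_1^{-2},\dots,b_N^{-2}),\qquad U_0(N,x)=\varepsilon^2U(x_1^{-2},\dots,x_N^{-2}).$$
We set both to zero for $N=0$. The benchmark is the penalized oracle risk for a known operator,
$$R_\alpha^*(\theta)=\min_{N\ge0}\{R(\theta,N)+(1+\alpha)U_0(N)\}.$$
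The RHM criterion is
$$V_\alpha(x,y,N)=-\sum_{k\le N}x_k^{-2}y_k^2+2\varepsilon^2\sum_{k\le N}x_k^{-2}+(1+\alpha)U_0(N,x).$$
The value $\alpha=-1$ gives URE.

For a level $\tau\ge0$, put $M_\tau=\inf\{k\ge1:|x_k|\le\tau\}-1$. Let $N^\star$ be the smallest minimizer of $V_\alpha(x,y,N)$ over $0\le N\le M_\tau$, and
$$\theta_k^\star=x_k^{-1}y_k\,\mathbf 1_{\{k\le N^\star\}}. \tag{2.2}$$
If $\tau=0$, then $M_\tau=\infty$ almost surely and there is no stopping rule. The bandwidth $N=0$ must then be allowed, since $\mathbb E x_1^{-2}=\infty$. We count the loss as infinite if there is no minimizer. For $\alpha>0$ this has probability zero (Lemma 4).

### 2.3. Earlier results with a noisy operator

Marteau (2009) takes $\tau=\sigma\log^{3/2}(1/\sigma)$, together with a deterministic cap on $N$. He assumes $b_k\asymp k^{-\beta}$, $\alpha>1$ and $\sigma=O(\varepsilon)$. His oracle inequality has a leading constant close to one for small $\sigma$. Its remainder includes a truncation term $\Gamma(\theta)$ caused by the stopping rule. Cavalier and Hengartner (2005) use the same kind of rule for URE.

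Johannes and Schwarz (2013) threshold $|x_k|$ at the level $\sigma$, as in Neumann (1997), and also use a random upper limit on $N$. They allow $\sigma\gg\varepsilon$ and obtain bounds up to a multiplicative constant. Rochet (2013) thresholds at a level of order $\sigma$ and proves a conditional oracle inequality with a logarithmic factor.

## 3. Theoretical results

### 3.1. Main results

Two quantities measure the effect of the noise in the operator:
$$B=\frac{\sigma^2}{\varepsilon^2}\|\theta\|^2,\qquad \kappa=\frac{\sigma^2}{\varepsilon^2}\|\theta\|_\infty^2 .$$

**Theorem 1.** *Let $\alpha>0$, $\gamma>0$, $\bar B>0$ and $0<\bar\kappa<1+2\alpha$. There is a constant $C$, depending only on these four numbers, such that*
$$\mathbb E\|\theta^\star-\theta\|^2\le(1+\gamma)R_\alpha^*(\theta)+C\varepsilon^2 \tag{3.1}$$
*for all $\varepsilon,\sigma>0$, all bounded positive $b$ and all $\theta$ with $B\le\bar B$, in each of the following cases:*

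(i) *$\kappa\le\bar\kappa$ and $0\le\tau\le\sigma$;*

(ii) *$\tau=\sigma$, with no further condition on $\kappa$.*

Case (i) includes $\tau=0$. In both cases there is no truncation term, no decay or monotonicity condition on $b$, and no smallness condition on $\sigma$. Every $\alpha>0$ is allowed.

The next theorem shows that $1+2\alpha$ cannot be improved. Let $\sigma=\rho\varepsilon$ with $\rho>0$ fixed. Let $\tau\in[0,\sigma]$ depend on $\sigma$ in such a way that
$$\sigma^2\log(1/\tau)\to u\in[0,\infty]. \tag{3.2}$$
Write $\alpha_1=1+\alpha$ and $m_k=\rho b_k|\theta_k|$, and define
$$h_k(v)=v-\frac{b_k^2}{2}-\frac12\big(2\sqrt{\alpha_1v}-m_k\big)_+^2,\qquad \Lambda_k=\sup_{0\le v\le u}h_k(v),\qquad\Lambda=\sup_k\Lambda_k .$$
For $\alpha>0$, the function $h_k$ is concave and attains its maximum at $\bar v_k=\alpha_1m_k^2/(1+2\alpha)^2$. Hence $\Lambda_k=h_k(u\wedge\bar v_k)$. In particular,
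$$\Lambda_k=\frac{b_k^2}{2}\Big(\frac{\rho^2\theta_k^2}{1+2\alpha}-1\Big)\ \text{ if }u=\infty,\qquad \Lambda_k=-\frac{b_k^2}2\ \text{ if }u=0. \tag{3.3}$$
Only finitely many $\Lambda_k$ are nonnegative.

**Theorem 2.** *Fix $\alpha>0$, $\rho>0$, $b$ and $\theta$. Let $\sigma=\rho\varepsilon\to0$, possibly along a sequence, with $\tau\le\sigma$ satisfying (3.2).*

(i) *If $\Lambda_k<0$ for all $k$, then for each $\gamma>0$ inequality (3.1) holds for all small $\varepsilon$, with $C$ independent of $\varepsilon$.*

(ii) *If $\Lambda>0$, then $\sigma^2\log\mathbb E\|\theta^\star-\theta\|^2\to\Lambda$.*

(iii) *If $\tau=0$ and $\kappa\ge1+2\alpha$, then $\Lambda\ge0$ and, for some $c>0$ and all small $\varepsilon$,*
$$\mathbb E\|\theta^\star-\theta\|^2\ge c\,\sigma^{-1/2}e^{\Lambda/\sigma^2}.$$

The condition $\alpha>0$ is also sharp.

**Theorem 3.** *Let $\tau=0$ and $-1\le\alpha\le0$. Then $\mathbb E\|\theta^\star-\theta\|^2=\infty$ for all $\varepsilon,\sigma>0$, all bounded positive $b$ and all $\theta\in\ell^2$.*

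We draw two consequences.

**Corollary.** *Fix $\alpha>0$, $\rho>0$ and $b$, and let $\sigma=\rho\varepsilon\to0$.*

(a) *For $\tau=0$, the risk at a fixed $\theta$ tends to $0$ if $\rho^2\|\theta\|_\infty^2<1+2\alpha$, and to $\infty$ otherwise. In the first case, if $b_k\asymp k^{-\beta}$ with $\beta\ge0$ and $\theta$ has infinitely many nonzero coefficients, then*
$$\mathbb E\|\theta^\star-\theta\|^2\le(1+o(1))\inf_NR(\theta,N).$$

(b) *Suppose $b_k\to0$ and $0\le\tau\le\sigma$. The risk tends to $0$ for every $\theta\in\ell^2$ if and only if $\sigma^2\log(1/\tau)\to0$.*

For instance, the level $\tau=e^{-1/\sigma}$ is enough in (b).

### 3.2. Discussion of the threshold

Here is an informal explanation of the exponent. Suppose that $|x_k|\approx e^{-v/\sigma^2}$.

- This event has probability about $\exp\{-(v+b_k^2/2)/\sigma^2\}$.
- The criterion accepts coordinate $k$ when $y_k^2/\varepsilon^2$ exceeds about $4\alpha_1v/\sigma^2$. This has probability about $\exp\{-(2\sqrt{\alpha_1v}-m_k)_+^2/(2\sigma^2)\}$.
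- The loss is then about $e^{2v/\sigma^2}$.

The product of the three factors is $e^{h_k(v)/\sigma^2}$. A large coefficient can therefore carry an almost vanishing $x_k$ past the penalty. Two vanishing values are too unlikely to matter, which is why $\|\theta\|_\infty$ governs the transition rather than $\|\theta\|$.

As an example, take the family $\theta_k=\omega/(1+(k/6)^6)$ simulated by Marteau (2009), and the value $\alpha=1.1$ used by Cavalier and Golubev (2006). Without a stopping rule, the critical amplitude is $\omega\approx1.79$ for $\sigma=\varepsilon$, and $\omega\approx17.9$ for $\sigma=\varepsilon/10$. The lower bounds in Theorem 2 come from events of exponentially small probability. A simulation should not be expected to reveal them.

### 3.3. Conclusion

Marteau (2009) attributes a stabilizing role to the condition $\alpha>1$ when the operator is noisy. He also describes the oracle property in this setting as asymptotic. Theorem 1 shows that, with a lower stopping level, every $\alpha>0$ yields a non-asymptotic oracle inequality. Without a stopping rule, increasing $\alpha$ widens the range of admissible amplitudes.

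Some points are not covered. We do not track the dependence of $C$ on $\bar B$, whereas Marteau's bound is polynomial in $B$ for polynomial spectra. Our theorems concern $\tau\le\sigma$, so they do not apply to his stopping level itself. At $\kappa=1+2\alpha$ and $\tau=0$ we prove divergence, but no matching upper bound.

## 4. Technical lemmas

Let $w$ be a finite vector of positive weights. For a real sequence $g$, put $\eta(g)=\sum_kw_k(g_k^2-1)$, and write $\eta=\eta(\xi)$. Define
$$D=\|w\|,\qquad \ell=\log(e+D),\qquad H(t)=\mathbb E\,\eta\mathbf 1_{\{\eta\ge t\}},$$
$$\psi(\lambda)=\log\mathbb Ee^{\lambda\eta}=\sum_k\Big[-\lambda w_k-\tfrac12\log(1-2\lambda w_k)\Big],\qquad I(t)=\sup_{\lambda\ge0}\{\lambda t-\psi(\lambda)\}.$$
Here $\psi(\lambda)=\infty$ if $2\lambda\max_k w_k\ge1$. The function $H$ is nonincreasing on $(0,\infty)$, and $I$ is a convex increasing bijection of $[0,\infty)$. Set
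$$Q(w)=I^{-1}(\ell)=\inf_{\lambda>0}\frac{\psi(\lambda)+\ell}{\lambda}.$$
Up to normalization, this is the penalty of Golubev (2010).

The quantity $Q$ does not decrease when a weight is increased or appended. We have $\psi(\lambda)\ge\lambda^2D^2$ and $\psi(\pm1/(4D))\le1/8$. Moreover $I^{-1}$ is concave, and $\log(e+cD)\le c\ell$ for $c\ge1$. Therefore
$$2D\sqrt\ell\le Q\le5D\ell,\qquad Q(cw)\le c^2Q(w)\quad(c\ge1). \tag{4.1}$$

For an infinite sequence of weights, a subscript $N$ refers to the vector $(w_1,\dots,w_N)$, and $S_N=\sum_{k\le N}w_k$. The quantities $\eta,D,S,U,Q$ vanish for $N=0$. Doob's inequalities give, for $s>1$,
$$\Big\|\max_{n\le N}|\eta_n|\Big\|_{L^s}\le C_sD_N,\qquad P\Big(\max_{n\le N}\eta_n\ge sQ_N\Big)\le e^{-s\ell_N}. \tag{4.2}$$

The first lemma compares the original hull penalty with $Q$, uniformly in the weights. This uniformity is needed because the sequence $x_k^{-2}$ has no regularity.

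**Lemma 1.** *For each $\delta\in(0,1)$ there is $C_\delta$ such that, for every $w$,*
$$(1-\delta)Q(w)-C_\delta\le U(w)\le(1+\delta)Q(w)+C_\delta .$$

**Proof.** Since $H(t)\le2D^2/t$, we have $U\le2D^2$. Both $U$ and $Q$ are thus bounded when $D$ is bounded, and we may assume $D$ large, depending only on $\delta$.

Choose $s$ with $(1+\delta)(1-1/s)>1$. By Hölder's inequality and (4.2),
$$H((1+\delta)Q)\le C_sD\,e^{-(1+\delta)(1-1/s)\ell}\le1 .$$
This proves the upper bound.

For the lower bound we use a variant of the change of measure in Cramér's theorem (Dembo and Zeitouni, 1998). Let $t=I^{-1}((1-\delta)\ell)\ge(1-\delta)Q$. Let $\lambda$ solve $\psi'(\lambda)=t$, and put $v_k=(1-2\lambda w_k)^{-1}$. Then
$$t=\sum_kw_k(v_k-1)=2\lambda\sum_kw_k^2v_k,\qquad I(t)=\frac12\sum_k(v_k-1-\log v_k)\le\lambda t.$$
Take $K_1>1$ such that $\log v\le(\delta/2)(v-1-\log v)$ for $v\ge K_1$, and let $v_k'=v_k\wedge K_1$. Under a new law $\tilde P$, let the $\xi_k$ be independent Gaussian with mean $(v_k-v_k')^{1/2}$ and variance $v_k'$. Then $\tilde{\mathbb E}\eta=t$, and
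$$\widetilde{\mathrm{Var}}\,\eta\le4K_1\sum_kw_k^2v_k\le\frac{2K_1t^2}{I(t)},$$
$$\mathrm{KL}(\tilde P,P)=\frac12\sum_k(v_k-1-\log v_k')\le\Big(1+\frac\delta2\Big)I(t).$$
Let $E=\{\eta\ge(1-\delta)t\}$. By Chebyshev's inequality, $\tilde P(E)\to1$ uniformly as $D\to\infty$. The entropy inequality
$$\tilde P(E)\log(1/P(E))\le \mathrm{KL}(\tilde P,P)+\log2$$
then gives $P(E)\ge e^{-(1+\delta)I(t)}=e^{-(1-\delta^2)\ell}$ for large $D$. Consequently,
$$H((1-\delta)t)\ge2(1-\delta)^2D\,(e+D)^{-(1-\delta^2)}>1 .$$
Hence $U\ge(1-\delta)t\ge(1-\delta)^2Q$. Replacing $\delta$ by $\delta/2$ completes the proof. $\square$

Lemma 1 and (4.1) imply that, for every $\delta>0$,
$$D\le\delta U+C_\delta. \tag{4.3}$$

Next let $\alpha>0$, $a\in(\alpha/2,\alpha)$ and $a'=(a+\alpha)/2$. For weights with $\sum_kw_k^2=\infty$ and for $q\ge1$, define
$$Z_q(g)=\max\{\eta_N(g):\ q\le Q_N<2q,\ \ \eta_N(g)\ge(1+a')Q_N\},$$
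with $\max\emptyset=0$. The next lemma is a scale-by-scale version of Theorem 1 of Golubev (2010), with a shift added.

**Lemma 2.** *For $p>1$ there is $C=C(\alpha,a,p)$ such that, for all $\nu\in\ell^2$ and $q\ge1$,*
$$\mathbb EZ_q(\xi+\nu)\le C\,q^{1-(1+a)/p}\exp\Big(\frac{\|\nu\|^2}{2(p-1)}\Big).$$

**Proof.** Choose an integer $m$ such that $s=2^{-1/m}(1+a')>1+a$, and fix $s'\in(1+a,s)$. Split $[q,2q)$ into $m$ intervals of ratio $2^{1/m}$.

Let $N'$ be the last index for which $Q_{N'}$ lies in a given interval. If an index $N$ of this interval satisfies $\eta_N\ge(1+a')Q_N$, then $\max_{n\le N'}\eta_n\ge sQ_{N'}$. By (4.2), this has probability at most $e^{-s\ell_{N'}}$. Since $q\le5\ell_{N'}e^{\ell_{N'}}$, we obtain $P(Z_q(\xi)>0)\le Cq^{-s'}$.

Also $\|Z_q(\xi)\|_{L^t}\le C_tq$ for every $t>1$, by (4.1) and (4.2). Hölder's inequality with $t$ large gives $\|Z_q(\xi)\|_{L^p}\le Cq^{1-(1+a)/p}$.

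Finally, the density of $\xi+\nu$ with respect to $\xi$ has $L^{p/(p-1)}$ norm $\exp\{\|\nu\|^2/(2(p-1))\}$. A second application of Hölder's inequality concludes. $\square$

For the lower bounds we need a finer estimate when one weight dominates.

**Lemma 3.** *There is an absolute constant $C_1>0$ such that, if $w_k\ge 4S_{k-1}\vee e^e$,*
$$U_k\le w_k(2\log w_k+\log\log w_k+C_1).$$

**Proof.** We have $\eta_k/w_k\le\xi_k^2+W$, where $W=\sum_{j<k}(w_j/w_k)\xi_j^2$ satisfies $\mathbb Ee^W\le\sqrt2$. For $s\ge1$, splitting according to whether $W\ge3s/4$ gives
$$P(\eta_k\ge w_ks)\le\sqrt2\,e^{-3s/4}+Cs^{-1/2}e^{-s/2}\,\mathbb Ee^{W/2}\le Cs^{-1/2}e^{-s/2}.$$
Integrating the tail yields $H_k(w_ks)\le Cw_ks^{1/2}e^{-s/2}$. At $s=2\log w_k+\log\log w_k+C_1$, this is at most $C(3+C_1)^{1/2}e^{-C_1/2}$, which is less than $1$ for large $C_1$. $\square$

From now on $w_k=x_k^{-2}$. Since $b$ is bounded, $\sum_kw_k^2=\infty$ almost surely. We write $\mathbb E_x$ for expectation given $x$, and we put
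$$\vartheta=\theta/\varepsilon,\qquad\kappa_k=\sigma^2\vartheta_k^2,\qquad\mu_k=-\sigma\vartheta_k\zeta_k .$$
Thus $\mu$ is a function of $x$, with $\mu_k^2=\kappa_k\zeta_k^2$ and $\mathbb E\|\mu\|^2=B$. The starting point is the identity
$$z_k:=\frac{y_k}{\varepsilon x_k}=\vartheta_k+\frac{\xi_k+\mu_k}{x_k}. \tag{4.4}$$
It appears in Rochet (2013), and in approximate form in Marteau (2009). Given $x$, it describes a problem with known operator $x$ whose noise is shifted by $\mu$.

Let $T_N=\sum_{k>N}\vartheta_k^2$. In units of $\varepsilon^2$, the loss, the criterion and the conditional penalized risk are
$$L(N)=T_N+S_N+\eta_N(\xi+\mu),$$
$$V(N)=-\sum_{k\le N}z_k^2+2S_N+\alpha_1U_N,\qquad r(N)=T_N+S_N+\alpha_1U_N.$$
Put $r^*=R_\alpha^*(\theta)/\varepsilon^2$ and let $N_0$ be a bandwidth attaining $R^*_\alpha(\theta)$. Finally, set
$$F=\{k:\kappa_k>\alpha/8\},\qquad p_0=1+\alpha/4 .$$
Note that $|F|\le8B/\alpha$. All sums over $q$ run over $q=1,2,4,8,\dots$

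**Lemma 4.** *Let $\alpha>0$, $a\in(\alpha/2,\alpha)$, $B\le\bar B$ and $0\le\tau\le\sigma$. Then $N^\star$ exists almost surely. There is $K=K(\alpha,a,\bar B)$ such that, for every $\gamma>0$ and every nonempty finite set $\mathcal P\subset[p_0,\infty)$,*
$$\mathbb EL(N^\star)\le(1+\gamma)r^*+C+C\sum_{\emptyset\ne J\subset F}\Theta_J,$$
*where $C=C(\alpha,a,\bar B,\gamma,\mathcal P)$ and*
$$\Theta_J=\sum_q\min_{p\in\mathcal P}\ q^{1-(1+a)/p}\prod_{j\in J}\pi_j(q,p),$$
$$\pi_j(q,p)=\mathbb E\Big[e^{\mu_j^2/(2(p-1))}\mathbf 1_{\{|x_j|>\tau,\ Kw_j\mu_j^2>q\}}\Big].$$

**Proof.** *Step 1: existence.* Given $x$, apply Lemma 2 with $p=p_0<1+a$ and $\nu_k=b_k\vartheta_k$. It gives $\sum_qZ_q(y/\varepsilon)<\infty$ almost surely. A nonzero term is at least $1$, so only finitely many terms are nonzero. With Lemma 1, for all large $N$,
$$\eta_N(y/\varepsilon)<(1+a')Q_N\le\alpha_1U_N .$$
Hence $V(N)=S_N+\alpha_1U_N-\eta_N(y/\varepsilon)\ge S_N\to\infty$, and a minimizer exists.

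*Step 2: a comparison bandwidth.* We may assume $\gamma\le1/2$. Define
$$\mathcal G=\{\sigma(1+|\zeta_k|)\le\gamma b_k\text{ for all }k\le N_0\},\qquad n=N_0\mathbf 1_{\mathcal G},\qquad r=r(n).$$
On $\mathcal G$ we have $x_k>\sigma$ and $x_k\ge(1-\gamma)b_k$ for $k\le N_0$. Thus $n\le M_\tau$ in all cases, and $V(N^\star)\le V(n)$.

Let $n'$ be the largest index with $Q_{n'}<K(r+1)$. By Lemma 1, $Q_n\le2r+C$, so $n'\ge n$ if $K$ is large.

*Step 3: the event $N^\star>n'$.* In this step write $Q,S,U$ for the values at $N^\star$. We have $r+1\le Q/K$. Let $q$ be the power of two with $q\le Q<2q$. For each $q$, define
$$J_q=\{j\in F:\ |x_j|>\tau,\ Kw_j\mu_j^2>q\}.$$
Let $\nu^q$ agree with $\mu$ on $F^c\cup J_q$ and vanish elsewhere. Since $N^\star\le M_\tau$,
$$\sum_{k\le N^\star}w_k(\mu_k-\nu_k^q)^2\le|F|\,Q/K. \tag{4.5}$$

Put $\bar\eta=\eta_{N^\star}(\xi+\nu^q)$. By (4.4), (4.5), the bound $T_n\le Q/K$ and the triangle inequality, for $\delta\in(0,1/3)$,
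$$\sum_{n<k\le N^\star}z_k^2\le(1+\delta)(S+\bar\eta)+(1+\delta^{-1})(1+|F|^{1/2})^2\,Q/K .$$
On the other hand, $V(N^\star)\le V(n)$ and Lemma 1 give
$$\sum_{n<k\le N^\star}z_k^2\ge2S+\alpha_1U-2r\ge2S+\big(\alpha_1(1-\delta)-C_\delta/K\big)Q .$$
Choose $\delta$ small and then $K\ge1+2|F|$ large, depending only on $\alpha,a,\bar B$. We obtain
$$\bar\eta\ge S/2+(1+a')Q .$$
Using (4.5) once more,
$$L(N^\star)\le T_n+2(S+\bar\eta)+2|F|Q/K\le7\bar\eta\le7Z_q(\xi+\nu^q).$$

Each $\nu^q$ depends only on $x$. We may therefore apply Lemma 2 conditionally on $x$, on each event $\{J_q=J\}$ and with any $p\ge p_0$. For such $p$,
$$\mathbb E\exp\Big(\sum_{k\notin F}\frac{\mu_k^2}{2(p-1)}\Big)\le\prod_{k\notin F}(1-4\kappa_k/\alpha)^{-1/2}\le e^{4B/\alpha}.$$
By independence of the coordinates,
$$\mathbb E\big[Z_q(\xi+\nu^q)\mathbf 1_{\{J_q=J\}}\big]\le Cq^{1-(1+a)/p}\prod_{j\in J}\pi_j(q,p).$$
For $J=\emptyset$ we take $p=p_0$, which gives a convergent series in $q$. Hence
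$$\mathbb E\big[L(N^\star)\mathbf 1_{\{N^\star>n'\}}\big]\le C+C\sum_{\emptyset\ne J\subset F}\Theta_J. \tag{4.6}$$

*Step 4: the event $N^\star\le n'$.* Let $d=D_{n'}$ and $\chi=1+\|\mu\|^2$. By (4.1), $2d\sqrt{\log(e+d)}\le K(r+1)$, so
$$d\le\gamma^2r+C_\gamma. \tag{4.7}$$
With $G_N=\sum_{k\le N}\vartheta_k(\xi_k+\mu_k)/x_k$, identity (4.4) gives
$$V(N)+\|\vartheta\|^2=r(N)-\eta_N(\xi+\mu)-2G_N .$$
Define
$$X_1=\max_{N\le n'}|\eta_N(\xi+\mu)|,\qquad X_2=\max_{N\le n'}\{2(G_N-G_n)-\gamma|T_N-T_n|\}.$$
On $\{N^\star\le n'\}$, the inequality $V(N^\star)\le V(n)$ implies
$$(1-\gamma)r(N^\star)\le(1+\gamma)r+2X_1+X_2 .$$
On the same event, $L(N^\star)\le r(N^\star)+X_1$.

Expanding the squares and using Doob's $L^2$ inequality, we find
$$\mathbb E_xX_1\le2\sqrt2\,d+4d\|\mu\|+d\|\mu\|^2\le Cd\chi .$$

We turn to $X_2$. By the Cauchy–Schwarz inequality, the part of $2(G_N-G_n)$ involving $\mu$ is at most $\frac\gamma2|T_N-T_n|+2d\|\mu\|^2/\gamma$. On each side of $n$, the part involving $\xi$ has the law of a Brownian motion $\mathsf W$ sampled at times $t\le4d|T_N-T_n|$. Since $\mathbb E\sup_t(\mathsf W_t-ct)=1/(2c)$, we get $\mathbb E_xX_2\le Cd\chi/\gamma$.

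Together with (4.7), these bounds give
$$\mathbb E_x\big[L(N^\star)\mathbf 1_{\{N^\star\le n'\}}\big]\le r+C\gamma\,r\chi+C_\gamma\chi, \tag{4.8}$$
where $C$ does not depend on $\gamma$.

*Step 5: integration over $x$.* On $\mathcal G$ we have $w_k\le(1-\gamma)^{-2}b_k^{-2}$ for $k\le N_0$. Lemma 1, the monotonicity of $Q$ and (4.1) give $r\le(1+C\gamma)r^*+C_\gamma$ on this event.

On $\mathcal G^c$ we have $r=\|\vartheta\|^2=B/\sigma^2$. Let $\Delta^2=\sum_{k\le N_0}b_k^{-4}$. Markov's inequality with fourth moments gives $P(\mathcal G^c)\le C\gamma^{-4}\sigma^4\Delta^2$. Since $\|\chi\|_{L^2}\le1+\sqrt3B$, the Cauchy–Schwarz inequality and (4.3) yield
$$\mathbb E[r\chi\mathbf 1_{\mathcal G^c}]\le C_\gamma\Delta\le\gamma r^*+C_\gamma'.$$
The expectation of (4.8) is therefore at most $(1+C\gamma)r^*+C_\gamma$, with $C$ independent of $\gamma$. Add (4.6) and rescale $\gamma$. $\square$

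## 5. Proofs of the theorems

### 5.1. Proof of Theorem 1

We apply Lemma 4 with $\mathcal P=\{p\}$. In case (i), choose $a\in(\alpha/2,\alpha)$ and $p$ such that
$$\max(1+a,\,1+\bar\kappa)<p<2(1+a).$$
This is possible because $\bar\kappa<1+2\alpha$. In case (ii), take $a=3\alpha/4$ and $p=2+\alpha+\bar B$.

Put $s=1-(1+a)/p$. Then $0<s<1$, and $s<1/2$ in case (i). In both cases $\kappa_j/(p-1)$ is bounded away from $1$, so all the $\pi_j(q,p)$ are bounded.

Fix $J\neq\emptyset$ and $j\in J$, and let $t=b_j/\sigma$. Summing the geometric series in $q$ gives, for some $c>0$,
$$\Theta_J\le C\,\mathbb E\Big[(w_j\mu_j^2)^se^{\mu_j^2/(2(p-1))}\mathbf 1_{\{|x_j|>\tau\}}\Big]\le C\sigma^{-2s}\int_{|v|>\tau/\sigma}|v|^{-2s}e^{-c(v-t)^2}\,dv .$$
Let $\bar t=t\vee1$. The region $|v|\ge\bar t/2$ contributes at most $C\bar t^{-2s}$ to the integral. The remaining region contributes at most $C\bar t\,e^{-c\bar t^2/4}$, because $2s<1$ in case (i) and $|v|>1$ in case (ii). Hence
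$$\Theta_J\le C(b_j\vee\sigma)^{-2s}.$$

If $j\le N_0$, then $r^*\ge b_j^{-2}$. If $j>N_0$, then $r^*\ge\vartheta_j^2>\alpha/(8\sigma^2)$, since $j\in F$. In both cases $\Theta_J\le C(r^*)^s$.

As $s<1$ and $|F|\le8\bar B/\alpha$, the term $C\sum_J\Theta_J$ in Lemma 4 is at most $\gamma r^*+C'$. Rescaling $\gamma$ gives (3.1). $\square$

### 5.2. Proof of Theorem 2

The set $F$ and the numbers $\kappa_j=\rho^2\theta_j^2$ are now fixed. Constants may depend on $b$, $\theta$, $\rho$ and $\alpha$.

*Upper bounds.* For $j\in F$, define
$$f_j(a,p)=u\Big(1-\frac{2(1+a)}p\Big)_++\frac{m_j^2}{2(p-1)}-\frac{b_j^2}2,$$
with the convention $\infty\cdot0=0$. We claim that $f_j(\alpha,p)$ can be made arbitrarily close to $\Lambda_j$.

- If $u\ge\bar v_j$, let $p\uparrow2\alpha_1$. Then $f_j(\alpha,p)\to h_j(\bar v_j)$.
- If $u<\bar v_j$ and $X:=2\sqrt{\alpha_1u}\le m_j$, let $p\to\infty$. The limit is $u-b_j^2/2=h_j(u)$.
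- If $u<\bar v_j$ and $X>m_j$, take $p=X/(X-m_j)>2\alpha_1$. Then $f_j(\alpha,p)=u-\frac12(X-m_j)^2-\frac12b_j^2=h_j(u)$.

Given $\delta>0$, we can therefore choose exponents $p_j\ge p_0$, and then $a$ close to $\alpha$, such that $f_j(a,p_j)<\Lambda_j+\delta$ for all $j\in F$. If $u=\infty$, we also arrange that $p_j<2(1+a)$. Let $\bar p=2+\alpha+2\kappa$, and apply Lemma 4 with $\mathcal P=\{\bar p\}\cup\{p_j:j\in F\}$.

First consider the terms of $\Theta_J$ with $q\le\sigma^{-3}$. Use $p=\bar p$ and put $s=1-(1+a)/\bar p\in(0,1)$. For any $j\in J$, their sum is at most
$$C\,\mathbb E\Big[(Kw_j\mu_j^2\wedge\sigma^{-3})^s\,e^{\zeta_j^2/4}\Big].$$
This is bounded. Indeed, the event $|x_j|\ge b_j/2$ contributes $O(1)$, and its complement contributes $O(\sigma^{-3}e^{-c/\sigma^2})$.

Now let $q>\sigma^{-3}$. We have $w_j\mu_j^2=\kappa_j\sigma^{-2}(1-b_j/x_j)^2$. For small $\sigma$, the event in $\pi_j(q,p)$ therefore implies
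$$\tau<|x_j|\le C\sigma^{-1}q^{-1/2}\le C\sqrt\sigma .$$
On this event $\sigma^2\zeta_j^2=b_j^2+o(1)$, uniformly in $q$. Integrating over $x_j$ gives
$$\pi_j(q,p)\le q^{-1/2}\exp\Big\{\frac1{\sigma^2}\Big(\frac{m_j^2}{2(p-1)}-\frac{b_j^2}2+o(1)\Big)\Big\}. \tag{5.1}$$
Moreover, if $u<\infty$, then $\pi_j(q,p)=0$ unless $\log q\le2(u+o(1))/\sigma^2$.

If $|J|\ge2$, take $p=\bar p$. The exponential in (5.1) is then at most $1$ for small $\sigma$, and $\sum_qq^{s-|J|/2}<\infty$.

If $J=\{j\}$, take $p=p_j$. When $u=\infty$, the series $\sum_qq^{1/2-(1+a)/p_j}$ converges. When $u<\infty$, only $O(\sigma^{-2})$ terms are present. In either case the sum is at most $\exp\{(f_j(a,p_j)+o(1))/\sigma^2\}$.

We conclude that, for small $\sigma$,
$$\mathbb E\|\theta^\star-\theta\|^2\le(1+\gamma)R_\alpha^*(\theta)+C\varepsilon^2+C\varepsilon^2\sum_{j\in F}e^{(\Lambda_j+2\delta)/\sigma^2}.$$
Taking $\delta$ small proves (i). Since $R_\alpha^*(\theta)\le\|\theta\|^2$, it also proves the upper bound in (ii).

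*Lower bounds.* In (ii) and (iii) there is an index $k$ with $\Lambda_k=\Lambda\ge0$, and we fix it. The variable $g=y_k/\varepsilon$ is Gaussian with variance $1$ and mean $\pm m_k/\sigma$. With $C_1$ as in Lemma 3, put
$$W(g)=e^{-(C_1+4)/2}\,|g|^{-1}e^{g^2/(2\alpha_1)} .$$
If $|g|\ge1$ and $e^e\le w_k\le W(g)$, then
$$2\log w_k+\log\log w_k+C_1\le g^2/\alpha_1-4 .$$
If in addition $w_k\ge4S_{k-1}$, Lemma 3 gives
$$V(k)\le-w_kg^2+\tfrac52w_k+w_k(g^2-4)\le-w_k. \tag{5.2}$$

Consider the event
$$\mathcal A=\{x_j\ge b_j/2\text{ and }|y_j|\le1+b_j|\theta_j|\text{ for all }j<k\}.$$
It is independent of $(x_k,y_k)$, and its probability tends to $1$. On $\mathcal A$ we have $S_{k-1}\le C$, and $V(N)\ge-C\sigma^{-2}$ for $N<k$.

Suppose that $\mathcal A$ holds, that $|g|\ge1$, that $|x_k|>\tau$, and that $\sigma^{-3}\le w_k\le W(g)$. For small $\sigma$, we then have $k\le M_\tau$, and (5.2) forces $N^\star\ge k$. Hence $\|\theta^\star\|^2\ge\varepsilon^2g^2w_k$.

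Fix $X>0$. Let $\bar W$ be a function of $g$ such that $4\sigma^{-3}\le\bar W\le W(g)$ and $\bar W<\tau^{-2}$ whenever $|g|\ge X/\sigma$. Given such a $g$, integrate over $x_k\in[\bar W^{-1/2},2\bar W^{-1/2}]$. On this interval the density of $x_k$ is at least $c\sigma^{-1}e^{-b_k^2/(2\sigma^2)}$. We obtain
$$\mathbb E\|\theta^\star\|^2\ge c\,\sigma\,e^{-b_k^2/(2\sigma^2)}\,\mathbb E\big[g^2\,\bar W^{1/2}\mathbf 1_{\{|g|\ge X/\sigma\}}\big]. \tag{5.3}$$

For (ii), note that $\Lambda>0$ forces $u>0$. Take $v\in(0,u)$, $X=2\sqrt{\alpha_1v}$, and the constant
$$\bar W=W(X/\sigma)=\exp\{(2v+o(1))/\sigma^2\}.$$
This choice is admissible for small $\sigma$, because $v<u$ and $W$ increases for large $|g|$. Since
$$\sigma^2\log P(|g|\ge X/\sigma)\to-\tfrac12(X-m_k)_+^2,$$
inequality (5.3) gives $\liminf\sigma^2\log\mathbb E\|\theta^\star\|^2\ge h_k(v)$. The supremum over $v\in(0,u)$ is $\Lambda$.

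For (iii), take $\bar W=W(g)$ and $X=2\alpha_1m_k/(1+2\alpha)$. Then $g^2\bar W^{1/2}=c|g|^{3/2}e^{g^2/(4\alpha_1)}$. The law of $g$ weighted by $e^{g^2/(4\alpha_1)}$ is a multiple of a Gaussian law with mean $\pm X/\sigma$. Its total mass is at least $\exp\{m_k^2/(2(1+2\alpha)\sigma^2)\}$, and at least half of this mass lies in $\{|g|\ge X/\sigma\}$. By (5.3) and (3.3),
$$\mathbb E\|\theta^\star\|^2\ge c\,\sigma^{-1/2}e^{\Lambda/\sigma^2}.$$

In both cases we conclude with $\|\theta^\star-\theta\|^2\ge\frac12\|\theta^\star\|^2-\|\theta\|^2$. $\square$

### 5.3. Proof of Theorem 3

We may assume that $N^\star$ exists almost surely. Since $\alpha_1\ge0$, for every $k$,
$$\varepsilon^{-2}\|\theta^\star\|^2\ge-V(N^\star)\ge-V(k).$$
Define the events
$$\mathcal D_k=\{w_k\ge4S_{k-1}\vee e^e\},$$
$$\mathcal E_k=\mathcal D_k\cap\{y_k^2/\varepsilon^2\ge2\log w_k+\log\log w_k+C_1+4\}.$$
Since $\alpha_1\le1$, Lemma 3 gives $-V(k)\ge w_k$ on $\mathcal E_k$. On this event we also have $S_k\le\frac54w_k$. It follows that
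$$\varepsilon^{-2}\|\theta^\star\|^2\ge\sup_kw_k\mathbf 1_{\mathcal E_k}\ge\frac45\sum_kw_k\mathbf 1_{\mathcal E_k}. \tag{5.4}$$

For $s\ge1$ we have $P(y_k^2/\varepsilon^2\ge s)\ge P(\xi_k^2\ge s)\ge cs^{-1/2}e^{-s/2}$. Hence
$$\mathbb E_x[w_k\mathbf 1_{\mathcal E_k}]\ge\frac{c}{\log w_k}\quad\text{on }\mathcal D_k .$$

The density of $x_j$ is at most $(2\pi\sigma^2)^{-1/2}$, so $\mathbb E(w_j\wedge t)\le2\sqrt t/\sigma$. Markov's inequality, applied to $S_{k-1}\wedge t$ with $t=16k^2/\sigma^2$, gives
$$P(S_{k-1}\le16k^2/\sigma^2)\ge1/2 .$$
Since $b$ is bounded, the independent event $\{64k^2\le\sigma^2w_k\le256k^2\}$ has probability at least $c/k$. For large $k$, these two events together imply $\mathcal D_k$. Therefore
$$\mathbb E[w_k\mathbf 1_{\mathcal E_k}]\ge\frac{c}{k\log k}.$$
The series in (5.4) has infinite expectation, and so does the loss. $\square$

### 5.4. Proof of the Corollary

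For fixed $\theta$ we have $R_\alpha^*(\theta)\to0$. The dichotomy in (a) thus follows from Theorem 1(i) and Theorem 2(iii).

If $b_k\asymp k^{-\beta}$, Lemma 1 and (4.1) give $U_0(N)\le\delta\varepsilon^2\sum_{k\le N}b_k^{-2}+C_\delta\varepsilon^2$ for every $\delta>0$. If $\theta$ has infinitely many nonzero coefficients, then $\varepsilon^2=o(\inf_NR(\theta,N))$. Inequality (3.1) now gives the last assertion of (a).

In (b), sufficiency follows from (3.3) and Theorem 2(i). For necessity, pass to a sequence along which (3.2) holds with $u>0$. Since $b_k\to0$, there are $k$ and $v$ with $b_k^2/2<v<u$. Choose $\theta_k$ so large that $m_k\ge2\sqrt{\alpha_1v}$. Then $\Lambda\ge h_k(v)>0$, and the risk diverges along this sequence by Theorem 2(ii). $\square$
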